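# The Ground Distances for Which Earth Mover's Distance Is Definite

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel methods require positive definite kernels, and earth mover's distance (EMD) supplies one only for certain ground distances. We determine all of them, without assuming the triangle inequality. EMD is conditionally negative definite exactly when the ground distance is assembled from negative definite Monge costs on the unbranched paths of a tree. This condition can be tested in polynomial time. When it fails, the exponential kernel is indefinite at every bandwidth, as is every smooth transformation of EMD with negative derivative. We also determine when such a kernel is a difference of two Lipschitz positive definite kernels. Finally, we show that earth mover's intersection, or the optimal assignment kernel, is positive definite only when it equals a matrix-weighted histogram intersection.

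## I. Introduction

This paper determines when earth mover's distance (EMD) is definite. EMD is the least cost of moving one histogram onto another, where a *ground distance* sets the price of moving a unit of mass between two bins. It goes back to Monge and Kantorovich and was popularized in computer vision by Rubner et al. [1]. Zhang et al. [2] used its exponential in support vector machines, and Fröhlich et al. [3] proposed the closely related optimal assignment kernel. Neither kernel is positive definite (PD) in general [4], [5]. On grids, EMD does not even embed in $L_1$ with bounded distortion [4], [6]. One practical response is to learn with a difference of PD kernels, that is, in a Krein space [7].

Two sources of definiteness are known. On a line, Monge costs such as convex functions of $x-y$ are minimized by the monotone flow [8]. EMD is then conditionally negative definite (CND) whenever the cost is [9], [10]. For tree metrics, EMD is an $L_1$ distance [11]. Kriege et al. [12] proved the corresponding result for assignment kernels whose base kernel comes from a hierarchy.

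Cuturi [13] posed the problem of characterizing when EMD is negative definite. Gardner et al. [10] took it up for general ground distances. They gave sufficient conditions, introduced earth mover's intersection (EMI), and hypothesized that EMI is PD for every ground kernel close enough to the discrete one.

For a *metric* ground distance, the answer follows from known results. EMD is then given by a norm, a CND norm embeds in $L_1$ [14], and Godard [15] showed that this norm does so only for tree metrics. Without the triangle inequality, EMD is no longer a norm. This case is central to kernel methods, because the ground distance associated with a PD kernel is a *squared* Hilbert distance.

### A. Our Contributions

- In Section III, we introduce *tree–Monge* distances and compute their EMD in closed form.
- In Section IV, we prove that they are the only ground distances whose EMD kernels are differences of Lipschitz PD kernels (Theorem 1). We then characterize CND-ness of EMD and show that, when it fails, the Gram matrices have unboundedly many negative eigenvalues (Theorem 2).
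- In Section V, we classify the PD earth mover's intersections (Theorem 3) and disprove the hypothesis of [10].
- In Section VI, we give a polynomial-time test. We also show that no continuous ground distance makes EMD CND on a space containing a simple closed curve.

## II. Preliminaries

### A. Ground Distances and EMD

Let $X$ be a finite set with at least two points. For finitely supported histograms on an infinite set, our results apply to each finite subset.

A *ground distance* is a symmetric function $D:X\times X\to\mathbb R$ that is zero on the diagonal and positive elsewhere. Let $\mathcal P(X)$ be the set of probability vectors on $X$, which we call histograms. We write $\delta_x$ for the unit mass at $x$ and denote EMD by
$$W(\mu,\nu)=\min_\pi\sum_{x,y}\pi(x,y)D(x,y),$$
where the flow $\pi\ge0$ has marginals $\mu$ and $\nu$.

### B. Kernels

A symmetric kernel $K$ is PD if $\sum a_ia_jK(z_i,z_j)\ge0$ for all finite choices of points and real coefficients. It is CND if the sum is at most $0$ whenever $\sum a_i=0$. For a symmetric $K$ that vanishes on the diagonal, the following are equivalent [16]:

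- $K$ is CND;
- $e^{-tK}$ is PD for all $t>0$;
- $K(z,z_0)+K(z',z_0)-K(z,z')$ is PD, for any one fixed $z_0$.

Our conventions on $D$ lose no generality in the question of CND-ness. Subtracting $\frac12(D(x,x)+D(y,y))$ from an arbitrary symmetric cost changes $W$ by a term $g(\mu)+g(\nu)$, which does not affect the question. If $W$ is CND, the resulting cost is a squared Hilbert distance, and points at distance zero can be merged.

**Definition 1.** Let $\mathcal P^*$ be the set of histograms other than the point masses. A symmetric kernel on $\mathcal P^*$ is an *EMD kernel* if
$$K(\mu,\nu)=\Phi(W(\mu,\nu),\mu,\nu),$$
where $\Phi$ is continuously differentiable near each of these triples and
$$\theta(\mu,\nu):=-\partial_1\Phi(W(\mu,\nu),\mu,\nu)>0.$$

Examples are $-W$, $e^{-tW}$ and $(1+tW)^{-1}$ for $t>0$. Another is the Jaccard-type transformation $(S-W)/(S+W)$ of [10], where $S=W(\mu,\delta_p)+W(\nu,\delta_p)$. Point masses are excluded only to accommodate this example. The class is closed under adding a symmetric $C^1$ kernel and under multiplying by a positive one. Every EMD kernel is locally Lipschitz.

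### C. Trees

An *$X$-tree* is a finite tree whose vertex set contains $X$ and whose vertices of degree at most two all belong to $X$. Each edge splits $X$ into two nonempty *sides*, and distinct edges give distinct splits. We write $[x,y]$ for the set of edges between $x$ and $y$. A *segment* is a maximal path whose interior vertices have degree two. The segments partition the edges.

Two subsets of $X$ are *nested* if one contains the other. They *cross* if they divide $X$ into four nonempty parts. We use Buneman's theorem [17], [18]: a family of pairwise noncrossing splits that separates the points of $X$ is the family of edge splits of a unique $X$-tree.

## III. Tree–Monge Ground Distances

**Definition 2.** A ground distance is *tree–Monge* if
$$D(x,y)=\sum_{e,f\in[x,y]}m_{ef}\tag{1}$$
for some $X$-tree and some symmetric matrix $M=(m_{ef})$ indexed by its edges, such that:

1. the entries of $M$ are nonnegative and no row is zero;
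2. $m_{ef}=0$ unless $e$ and $f$ lie on a common segment.

Diagonal matrices give the tree metrics, and paths give Monge costs on a line. For an example that combines them, assign lengths $l_e$ to the edges and put $m_{ef}=l_el_f$ within each segment. The cost of a route is then the sum, over segments, of the squared length traveled in each.

**Proposition 1.** *Let $D$ be tree–Monge. Choose a side $A_e$ of each edge so that $A_e$ and $A_f$ are nested whenever $m_{ef}>0$, and set*
$$I(\mu,\nu)=\sum_{e,f}m_{ef}\min\{\mu(A_e),\nu(A_f)\}.$$
*Then*
$$W(\mu,\nu)=I(\mu,\mu)+I(\nu,\nu)-2I(\mu,\nu).\tag{2}$$

Such a choice always exists: orient each segment and let $A_e$ be the side behind $e$.

*Proof.* Nestedness turns (1) into
$$D(x,y)=\sum_{e,f}m_{ef}\big(1_{A_e}(x)-1_{A_e}(y)\big)\big(1_{A_f}(x)-1_{A_f}(y)\big).\tag{3}$$
Expanding the product shows that a flow $\pi$ costs
$$I(\mu,\mu)+I(\nu,\nu)-2\sum_{e,f}m_{ef}\,\pi(A_e\times A_f).$$
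We have $\pi(A_e\times A_f)\le\min\{\mu(A_e),\nu(A_f)\}$. Equality holds unless $\pi$ charges both $A_e\times A_f^c$ and $A_e^c\times A_f$. This condition is unchanged when both sides are complemented. It therefore suffices to orient the segments, take the sides behind the edges, and find one flow attaining equality for all $e,f$ on a common segment.

Choose $\pi$ to maximize $\sum\pi(A_g\times A_h)$, summed over all pairs $g,h$ on a common segment. Suppose that it charges $(x,y)\in A_e\times A_f^c$ and $(x',y')\in A_e^c\times A_f$, with $e,f$ on a segment $S$. Move a small mass $\eta$ from each of these pairs to $(x,y')$ and $(x',y)$. The $(g,h)$ term changes by
$$\eta\big(1_{A_g}(x)-1_{A_g}(x')\big)\big(1_{A_h}(y')-1_{A_h}(y)\big).$$
The paths from $x$ to $x'$ and from $y'$ to $y$ both run forward along $S$. If both use another segment, they also run along it in the same direction: away from $S$ if it lies ahead of $S$, and toward $S$ if it lies behind. Hence no term decreases. The $(e,f)$ term increases, a contradiction. ∎

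Since $I(\mu,\mu)$ is linear in $\mu$, (2) can be written as
$$W(\mu,\nu)=\text{affine function}+\sum_{e,f}m_{ef}\,|\mu(A_e)-\nu(A_f)|.\tag{4}$$
These absolute values have their kinks on distinct hyperplanes. Thus $D$ determines both the tree and $M$.

## IV. Classification of Definite Ground Distances

We now show that even a weak form of definiteness forces a formula like (4), and that such a formula forces a tree. Writing a convex polyhedral function as a sum of absolute values is the split decomposition studied by Hirai [19]. Our obstruction to such a formula uses the classical unboundedness of triangular truncation [20].

### A. The Kinks of EMD

Let $\Omega$ be the set of pairs of strictly positive histograms. For nonempty proper subsets $A,B\subset X$, put
$$\ell_{AB}(\mu,\nu)=\mu(A)-\nu(B).$$
The zero set $H_{AB}$ of $\ell_{AB}$ in $\Omega$ is a *wall*. The only other pair defining the same wall is $(A^c,B^c)$.

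**Lemma 1.** *Let $\pi$ be an optimal flow at $z\in\Omega$. Let $(A_i,B_i)$, $1\le i\le r$, be the components of the bipartite graph with edges $\{(x,y):\pi(x,y)>0\}$. Then $\ell_{A_iB_i}(z)=0$ for all $i$. If $r=1$, then $W$ is affine near $z$. If $r=2$, then near $z$ it is an affine function plus $J|\ell_{A_1B_1}|$ for some $J\ge0$.*

*Proof.* The first statement is conservation of mass. By linear programming duality, $W$ is the maximum of finitely many functions $\sum u(x)\mu(x)+\sum v(y)\nu(y)$ with $u(x)+v(y)\le D(x,y)$. Near $z$, only those optimal at $z$ matter.

These satisfy $u(x)+v(y)=D(x,y)$ on every edge of the graph. Any two of the functions therefore differ by a linear combination of the $\ell_{A_iB_i}$. Since $\sum_i\ell_{A_iB_i}=0$, the remaining statements follow. ∎

In particular, $W$ is locally affine off the walls. Near a point lying on $H_{AB}$ and on no other wall,
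$$W=\text{affine function}+J_{AB}|\ell_{AB}|,$$
where $J_{AB}\ge0$ is a locally constant function of the point.

At such a point, choose vectors $\sigma,\tau$ of total mass zero with $\sigma(A)=\tau(B)=1$, and define
$$\Delta_\varepsilon K(\mu,\nu)=\frac{K(\mu+\varepsilon\sigma,\nu+\varepsilon\tau)-K(\mu+\varepsilon\sigma,\nu)-K(\mu,\nu+\varepsilon\tau)+K(\mu,\nu)}{2\varepsilon}.$$
For an EMD kernel, $K(\mu+s\sigma,\nu+t\tau)$ equals an affine function of $(s,t)$ minus $\theta J_{AB}|s-t|$, up to $o(|s|+|t|)$. Hence
$$\lim_{\varepsilon\downarrow0}\Delta_\varepsilon K(\mu,\nu)=\theta(\mu,\nu)J_{AB}(\mu,\nu).\tag{5}$$

**Proposition 2.** *Suppose that an EMD kernel is a difference $K_+-K_-$ of locally Lipschitz PD kernels. Then each $J_{AB}$ is constant, and on $\mathcal P(X)\times\mathcal P(X)$,*
$$W=\text{affine function}+\sum_{\text{walls}}J_{AB}|\ell_{AB}|.\tag{6}$$

*Proof.* The other walls cut $H_{AB}$ into convex cells, and $J_{AB}$ is constant on each. It suffices to compare its values $J_+$ and $J_-$ on two cells sharing a facet. Choose $z=(\mu^*,\nu^*)$ in the relative interior of that facet so that every wall through $z$ contains the facet. Apply Lemma 1 at $z$. If $r\le2$, the local formula gives $J_+=J_-$.

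Suppose $r\ge3$, and merge components so that three parts $(A_i,B_i)$ remain. Their walls contain the facet, which has codimension two in $\Omega$. Thus $\ell_{AB}$ is a linear combination of $\ell_{A_1B_1}$ and $\ell_{A_2B_2}$. Evaluating this identity at $(\delta_x,\delta_y)$ gives $1_A(x)=1_B(y)$ for all $x\in A_i$ and $y\in B_i$.

After complementing and renumbering, we may therefore assume $(A,B)=(A_1,B_1)$. Near $z$, the two cells are distinguished by the sign of $\ell_{A_2B_2}$. We label $J_\pm$ accordingly.

Pick $x_k\in A_k$ and $y_k\in B_k$ for $k=1,2,3$. Fix $N$, and for small $\eta>0$ and $1\le i,j\le N$ put
$$\mu_i=\mu^*+\eta i(\delta_{x_2}-\delta_{x_3}),\qquad \nu_j=\nu^*+\eta(j-\tfrac12)(\delta_{y_2}-\delta_{y_3}).$$
The pair $(\mu_i,\nu_j)$ lies on $H_{AB}$ and on no other wall. Its coefficient is $J_+$ if $i\ge j$ and $J_-$ otherwise. Take $\sigma=\delta_{x_1}-\delta_{x_2}$ and $\tau=\delta_{y_1}-\delta_{y_2}$.

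Let $\phi_\pm$ be feature maps of $K_\pm$. The Lipschitz condition gives
$$\|\phi_\pm(\mu+\varepsilon\sigma)-\phi_\pm(\mu)\|^2\le C\varepsilon$$
for $\mu$ near $\mu^*$, and likewise near $\nu^*$. Combining the increments of the two maps, with a minus sign on one, we obtain
$$\Delta_\varepsilon K(\mu_i,\nu_j)=\langle u_i,v_j\rangle,\qquad \|u_i\|^2,\ \|v_j\|^2\le C.$$
Here $C$ is independent of $N$ once $\eta$ and $\varepsilon$ are small.

The matrix $\big(1/(i-j+\frac12)\big)$ has operator norm at most $\pi$. Indeed, the numbers $1/(k+\frac12)$ are the Fourier coefficients of the function $\pi\mathrm i e^{-\pi\mathrm i s}$ on $[0,1]$, which has modulus $\pi$. Consequently,
$$\Big|\sum_{i,j=1}^N\frac{\Delta_\varepsilon K(\mu_i,\nu_j)}{i-j+\frac12}\Big|\le\pi CN.$$
Let $\varepsilon\to0$, using (5), and then let $\eta\to0$. This gives
$$\theta(z)\,\big|(J_+-J_-)N\log N+O(N)\big|\le\pi CN.$$
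Letting $N\to\infty$ proves $J_+=J_-$.

Now $W-\sum J_{AB}|\ell_{AB}|$ is locally affine outside the pairwise intersections of the walls. These have codimension two, so their complement in $\Omega$ is connected. The function is therefore affine, and continuity extends (6) to the boundary. ∎

### B. Recovering the Tree

**Proposition 3.** *If (6) holds with constants $J_{AB}\ge0$, then $D$ is tree–Monge.*

*Proof.* Call $(A,B)$ *active* if $J_{AB}>0$. Then $(A^c,B^c)$ is active. So is $(B,A)$, since symmetry of $W$ gives $J_{AB}=J_{BA}$. A set is *active* if it occurs in an active pair. It is a *cut* if it forms an active pair with itself.

If $\pi$ is optimal, then $W(\mu,\nu)=\sum\pi(x,y)W(\delta_x,\delta_y)$. Jensen's inequality must therefore be an equality for every term of (6). This yields the following rule.

$(*)$ If $(A,B)$ is active and $\mu(A)=\nu(B)$, every optimal flow sends $A$ into $B$ and $A^c$ into $B^c$.

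*Step 1: The two sets of an active pair are nested.* Otherwise, choose $x\in A\setminus B$ and $y\in B\setminus A$. For $\mu=\nu=\frac12(\delta_x+\delta_y)$, the identity flow is optimal and violates $(*)$.

*Step 2: If $(A,B)$ and $(A',B')$ are active and $B,B'$ are not nested, then $A\cap A'=\emptyset$ or $A\cup A'=X$.* Otherwise, choose
$$x\in A\cap A',\quad x'\notin A\cup A',\quad y\in B\setminus B',\quad y'\in B'\setminus B.$$
Take $\mu=\frac12(\delta_x+\delta_{x'})$ and $\nu=\frac12(\delta_y+\delta_{y'})$. By $(*)$, all the mass at $x$ must go to $y$, and all of it must go to $y'$.

*Step 3: Active sets do not cross.* Suppose that $B$ and $B'$ cross, with partners $A$ and $A'$. Step 2 shows that $A,A'$ are disjoint or cover $X$. Applied with $(A'^c,B'^c)$, it shows that they are nested. Nonempty proper sets cannot satisfy both conclusions.

*Step 4: Cuts separate points.* Let $\nu$ be uniform and $x\ne y$. For small $t$,
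$$W(\nu+t(\delta_x-\delta_y),\nu)\ge |t|\min_{a\ne b}D(a,b),$$
with equality at $t=0$. Some term of (6) therefore has a kink at $t=0$. For that term, $A$ separates $x$ from $y$ and $|A|=|B|$. By Step 1, $A=B$.

*Step 5: If $(A,B)$ is active and $A\subsetneq B$, then $B\setminus A$ contains no active set.* It contains no cut $C$, by Step 2 applied to $(B,A)$ and $(C,C)$. It remains to show that every active set $S$ contains a one-point cut.

If $|S|\ge2$, take a cut separating two of its points. By Step 3, this cut or its complement is a proper subset of $S$. Repeating the argument reaches a one-point cut. If $|S|=1$, let $(S,S')$ be active, so that $S\subseteq S'$. If $S'=S$, we are done. Otherwise $S'$ contains a one-point cut. That cut cannot lie in $S'\setminus S$, so it is $S$.

By Steps 3 and 4 and Buneman's theorem, the active sets are the sides of the edges of an $X$-tree. Consider an active pair $A\subsetneq B$ belonging to edges $e$ and $f$. A vertex of degree at least three between these edges would give a side contained in $B\setminus A$. By Step 5, $e$ and $f$ lie on a common segment.

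Orient the segments, take the sides $A_e$ behind the edges, and put $m_{ef}=J_{A_eA_f}$. This matrix satisfies the conditions in Definition 2, and (6) becomes (4). Finally, substitute (4) into
$$2D(x,y)=W(\delta_x,\delta_y)+W(\delta_y,\delta_x)-W(\delta_x,\delta_x)-W(\delta_y,\delta_y).$$
The affine part cancels, leaving (3), which is (1). ∎

### C. The Classification

**Theorem 1.** *For a ground distance $D$, the following are equivalent.*

1. *$D$ is tree–Monge.*
2. *$W$ and all the kernels $e^{-tW}$, $t>0$, are differences of Lipschitz PD kernels on $\mathcal P(X)$.*
3. *Some EMD kernel is a difference of locally Lipschitz PD kernels.*

*Proof.* Assume 1). Let $\psi_s(\mu)$ be the vector with entries $1[s\le\mu(A_e)]$. Then
$$I(\mu,\nu)=\int_0^1\psi_s(\mu)^{\mathsf T}M\psi_s(\nu)\,ds.\tag{7}$$
Splitting $M$ into its positive and negative spectral parts writes $I$ as a difference of Lipschitz PD kernels. For linear $g$, we also have
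$$g(\mu)+g(\nu)=\tfrac12(g(\mu)+1)(g(\nu)+1)-\tfrac12(g(\mu)-1)(g(\nu)-1).$$
Thus (2) gives $W=K_1-K_2$ with $K_1,K_2$ Lipschitz and PD. Sums, products and pointwise limits of PD kernels are PD, so
$$e^{-tW}=e^{tK_2}\cosh(tK_1)-e^{tK_2}\sinh(tK_1)$$
is a decomposition of the required kind. This proves 2), which implies 3). Propositions 2 and 3 show that 3) implies 1). ∎

Every finite symmetric Gram matrix is a difference of positive semidefinite matrices, which is what the algorithm of [7] uses. Unless $D$ is tree–Monge, Theorem 1 shows that no Lipschitz decomposition of the kernel itself exists. Equivalently, adding a Lipschitz PD kernel, however large, cannot make an EMD kernel PD.

**Theorem 2.** *For a ground distance $D$, the following are equivalent.*

1. *$D$ is tree–Monge and its matrix $M$ is positive semidefinite.*
2. *$W$ is CND on $\mathcal P(X)$.*
3. *$e^{-tW}$ is PD for at least one $t>0$.*
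4. *For some EMD kernel, the number of negative eigenvalues of its Gram matrices is bounded.*

*Proof.* Under 1), the kernel $I$ is PD by (7), so (2) is a squared Hilbert distance. This proves 2). The implications from 2) to 3) and from 3) to 4) are immediate.

Let $K$ satisfy 4), and extend it bilinearly to finite formal combinations of histograms. Choose a negative definite subspace of maximal dimension, with a basis $\xi_1,\dots,\xi_q$ satisfying $K(\xi_a,\xi_b)=-1[a=b]$. Put $g_a=K(\xi_a,\cdot)$. For any combination $\xi$, the element $\xi'=\xi+\sum_ag_a(\xi)\xi_a$ is orthogonal to this subspace. By maximality,
$$0\le K(\xi',\xi')=K(\xi,\xi)+\sum_ag_a(\xi)^2.$$
Hence
$$K_+(\mu,\nu)=K(\mu,\nu)+\sum_ag_a(\mu)g_a(\nu)$$
is PD. Each $g_a$ is locally Lipschitz, so $D$ is tree–Monge by Theorem 1.

It remains to show that the block of $M$ belonging to each oriented segment is positive semidefinite. Choose $x\in X$ behind all its edges and $y\in X$ ahead of all of them. Put
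$$\mu_0=\tfrac13\delta_x+\tfrac23\delta_y,\qquad \sigma=\tau=\delta_x-\delta_y.$$
For each edge $e$ of the segment and $1\le i\le N$, choose a strictly positive histogram $\mu_{e,i}$ near $\mu_0$ with $\mu_{e,i}(A_e)=\frac13$.

On the set $\{\mu(A_e)=\nu(A_f)=\frac13\}$, a function $\ell_{AB}$ vanishes identically only if its wall is $H_{A_eA_f}$. For a generic choice, each pair $(\mu_{e,i},\mu_{f,j})$ with $(e,i)\ne(f,j)$ therefore lies on this wall alone.

The matrix $\big(\Delta_\varepsilon K_+(\mu_{e,i},\mu_{f,j})\big)$ is positive semidefinite. Its diagonal entries are bounded by a constant $C$ that depends only on $K_+$ near $(\mu_0,\mu_0)$. The products $g_a(\mu)g_a(\nu)$ contribute $O(\varepsilon)$. By (4) and (5), the off-diagonal entries tend to $\theta(\mu_{e,i},\mu_{f,j})m_{ef}$.

Give the index $(e,i)$ a real coefficient $c_e$. Let $\varepsilon\to0$, and then let all the histograms tend to $\mu_0$. We obtain
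$$\theta(\mu_0,\mu_0)\Big(N^2\sum_{e,f}c_ec_fm_{ef}-N\sum_ec_e^2m_{ee}\Big)+CN\sum_ec_e^2\ge0.$$
Dividing by $N^2$ and letting $N\to\infty$ proves 1). ∎

## V. Earth Mover's Intersection

Let $k$ be a symmetric kernel on $X$, and let $\alpha,\beta$ be multisets with nonnegative real multiplicities. We use the maximum-cost form of EMI [10]:
$$\mathit{EMI}(\alpha,\beta)=\max_\pi\sum_{x,y}\pi(x,y)k(x,y).$$
Here $\pi\ge0$ has marginals at most $\alpha$ and $\beta$ and total mass $\min\{\alpha(X),\beta(X)\}$. For integer multiplicities, this is the optimal assignment kernel [3]. By homogeneity and continuity, PD-ness for integer and for real multiplicities are equivalent.

Singletons show that $k$ must be PD if EMI is. We assume that its feature vectors are distinct and nonzero. Adjoin a sink $p$ with feature vector zero, so that the squared distance between feature vectors is a ground distance $D$ on $X\cup\{p\}$. For an edge $e$ of an $(X\cup\{p\})$-tree, let $X_e$ be the side not containing $p$.

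**Theorem 3.** *EMI is PD if and only if*
$$k(x,y)=\sum_{e\in[p,x]}\ \sum_{f\in[p,y]}m_{ef}\tag{8}$$
*for an $(X\cup\{p\})$-tree and a positive semidefinite matrix $M$ such that:*

1. *its entries are nonnegative and its diagonal is positive;*
2. *$m_{ef}=0$ unless $e,f$ lie on a common segment and $p$ is not between them.*

*In that case,*
$$\mathit{EMI}(\alpha,\beta)=\sum_{e,f}m_{ef}\min\{\alpha(X_e),\beta(X_f)\}.\tag{9}$$

*Proof.* Both conditions force $k\ge0$. This is clear for (8). If $k(x,y)<0$, give the sets $\{x,y\},\{x\},\{y\}$ the coefficients $1,-1,-1$. The quadratic form of EMI then equals $2k(x,y)<0$.

Assume $k\ge0$. By homogeneity, it suffices to consider multisets of mass at most one. Complete them to histograms $\hat\alpha,\hat\beta$ by adding mass at $p$. Every flow in the definition of EMI extends to a flow between these histograms. Conversely, the restriction of any flow between them to $X\times X$ can be augmented to total mass $\min\{\alpha(X),\beta(X)\}$ without reducing its value. Hence
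$$2\,\mathit{EMI}(\alpha,\beta)=W(\hat\alpha,\delta_p)+W(\hat\beta,\delta_p)-W(\hat\alpha,\hat\beta).\tag{10}$$
Thus EMI is PD exactly when $W$ is CND.

If (8) holds, then $D$ has the form (3) with sides $X_e$, and Theorem 2 shows that $W$ is CND.

Conversely, if $W$ is CND, Theorem 2 provides a tree and a matrix $M$. Its diagonal is positive because it is positive semidefinite and has no zero row. Suppose that $m_{ef}>0$ with $p$ between $e$ and $f$. For $x\in X_e$ and $y\in X_f$, (1) gives
$$2k(x,y)=D(x,p)+D(y,p)-D(x,y)\le-2m_{ef}<0,$$
a contradiction. Proposition 1 therefore applies with $A_e=X_e$. Since $I(\cdot,\delta_p)=0$, (2) and (10) give (9). Evaluating (9) on singletons gives (8). ∎

Diagonal matrices give the hierarchical kernels of Kriege et al. [12]. For normalized ground kernels, there are no others.

**Corollary 1.** *Suppose that $k(x,x)=1$ for all $x$. Then EMI is PD if and only if $k\ge0$ and $1-k$ is an ultrametric.*

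*Proof.* In (8), $k(x,x)$ increases strictly along each path leaving $p$. All points of $X$ are therefore leaves. Only $p$ can then have degree two, so $M$ is diagonal. Thus $k(x,y)$ is the length of the common part of $[p,x]$ and $[p,y]$, and
$$k(x,z)\ge\min\{k(x,y),k(y,z)\}.$$
This is the ultrametric inequality for $1-k$. Conversely, the dendrogram of such an ultrametric gives (8) with $M$ diagonal. ∎

Consider three points with unit diagonal, $k(1,2)=k(2,3)=\varepsilon$ and $k(1,3)=0$. This kernel is strictly PD for small $\varepsilon>0$ and tends to the discrete kernel, but $1-k$ is not an ultrametric. Its EMI is therefore indefinite, which disproves the hypothesis in Appendix D of [10].

## VI. Recognition and Examples

**Proposition 4.** *For rational $D$, one can decide in polynomial time whether $W$ is CND and, if so, compute the tree and $M$.*

*Proof.* Suppose that $W$ is CND, and give each edge $e$ the length $m_{ee}>0$. Then $D$ dominates the resulting tree metric. The two agree on every pair whose path has no interior vertex in $X$, since no two edges of such a path share a segment. Hence the tree metric is the shortest-path closure of $D$. It determines the tree and its edge lengths in polynomial time [18].

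For distinct edges $e,f$ on one segment, let $x',y'$ be their ends facing each other. These have degree two and so belong to $X$. Let $x$ be the other end of $e$ if that end belongs to $X$, and otherwise any point of $X$ on that side. Choose $y$ in the same way for $f$. By (1),
$$2m_{ef}=D(x,y)-D(x',y)-D(x,y')+D(x',y').$$

For an arbitrary input, attempt these computations and reject if the closure is not a tree metric. Otherwise, check (1), nonnegativity and positive semidefiniteness. ∎

If $m_{ef}>0$ for distinct edges, a point between them violates the triangle inequality with two points beyond them. A metric is therefore tree–Monge only if it is a tree metric. For four points in a tree metric, the largest of the three sums of opposite distances is attained at least twice [18]. For $\min\{|x-y|,2\}$ on $\{0,1,2,3\}$, these sums are $2,4,3$. Thus thresholding can destroy the definiteness of EMD even on a line.

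**Corollary 2.** *Let $X\subset\mathbb R^d$ contain the corners of a square, and let $D(x,y)=h(\|x-y\|_2)$ with $h$ strictly increasing and $h(0)=0$. Then no EMD kernel is a difference of locally Lipschitz PD kernels.*

*Proof.* By condition 2) of Theorem 1, being tree–Monge passes to subsets. Suppose that $D$ is tree–Monge on the four corners. The tree is unique, so the symmetries of the square act on it. One corner is a leaf, and hence all are. There is then no vertex of degree two, so $D$ is a tree metric. But the sum of the two diagonal distances strictly exceeds the other two sums. ∎

The next corollary shows that designing or learning a different continuous ground distance on the plane cannot restore definiteness.

**Corollary 3.** *Let $D$ be a continuous ground distance on a space containing a simple closed curve. Then $W$ is not CND on some finite subset of that curve.*

*Proof.* Divide the curve into three closed arcs that meet pairwise but have no common point. By compactness, there is $\delta>0$ such that any three points, one from each arc, include a pair with $D>4\delta$. Choose a finite set $X$ on the curve that contains the ends of the arcs and has $D\le\delta$ between consecutive points.

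Suppose that $W$ is CND on $\mathcal P(X)$, and take the tree from Theorem 2. Formula (1) extends $D$ to all its vertices, and this extension is nondecreasing along paths. Since $M$ is positive semidefinite, the quadratic form (3) shows that $\sqrt D$ satisfies the triangle inequality.

For each arc, the tree paths between its consecutive points form a subtree. These three subtrees meet pairwise, so they share a vertex $v$. Each arc then contains a point $x$ with $D(x,v)\le\delta$. The three points so obtained have pairwise distances at most $4\delta$, a contradiction. ∎

## VII. Conclusion

We have determined all ground distances for which EMD is CND. They are obtained by placing negative definite Monge costs on the segments of a tree, and their EMD is the squared distance of a matrix-weighted intersection kernel. For every other ground distance, each EMD kernel has unboundedly many negative directions. Outside the tree–Monge class, even adding a Lipschitz PD kernel cannot repair it.

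These results concern exact definiteness on all histograms. They do not rule out a positive semidefinite Gram matrix on a particular data set, as observed in [2], [10]. They also do not classify definiteness for multisets of bounded size, or the ground distances whose EMD is merely within a constant factor of a CND kernel.
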